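\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\bK}{\mathbf K}
\newcommand{\bE}{\mathbf E}
\newcommand{\bW}{\mathbf W}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}

\title{Optimal Reference-Guided Tracking of a Moving\\ Principal Component Subspace in High Dimensions}
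\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional principal component (PC) analysis is often run on a short window of data because the PC subspace moves, with older data entering only through reference directions. We determine how accurately the current subspace can be estimated, and how much is lost by reducing the past to references. In a Gaussian spiked model with any fixed number of spikes and arbitrary continuous motion, we find the exact asymptotic minimax accuracy, both over all estimators and over all one-pass estimators with $o(p^2)$ bits of memory, where $p$ is the dimension. Each limit is attained by a reference-guided estimator that knows neither the motion nor the spike sizes. For one spike of size $\lambda$ whose direction has stationary autocorrelation $\rho$, with time measured in units of $p$ observations, both long-run accuracies are given by explicit scalar equations. The direction can be tracked if and only if $\lambda^2\int\rho^2>1$. With subquadratic memory it can be tracked if and only if $\lambda^2\int\rho^2>2$. Reference directions are thus an optimal small summary of the past, yet keeping only a small summary doubles the critical sampling rate, whatever the shape of $\rho$.
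\end{abstract}

\section{Introduction}\label{sec:intro}

When the dimension $p$ is not small relative to the sample size, the sample principal component (PC) subspace is inconsistent, and below a critical spike size it is asymptotically orthogonal to the truth \citep{BBP2005,Paul2007}. Prior information helps. The adaptive reference-guided (ARG) estimator of \citet{Yoon2024} joins a few \textit{reference directions} to the sample PC directions and finds the best estimate inside the resulting \textit{signal subspace}. It coincides with the James--Stein estimators of \citet{Shkolnik2022} and \citet{Shkolnik2025}.

In the financial applications behind this work, the sample is small because the covariance changes over time. Old data are plentiful, and they are a natural source of references. \citet{Yoon2024} analyze one month of returns with a reference computed from the whole year, and \citet{Gurdogan2022} shrink toward the eigenvector of the preceding window. This practice raises two questions. How accurately can the \textit{current} PC subspace be estimated from the entire history? And is anything lost when that history is kept only as reference directions?

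For very strong spikes, there is reason to expect no loss. Theorem 5 of \citet{Yoon2024} can be rearranged, in their notation, as
\begin{equation}\label{eq:additive}
\frac1{\sin^2\operatorname{Angle}(\hat u_1^{ARG},u_1)}\xrightarrow{P}\frac1{1-a_1^2}+\frac{\Omega}{\tau^2},
\end{equation}
where $a_1$ is the alignment of the reference and $\Omega/\tau^2$ is the signal-to-noise ratio of the window. Precisions add, as in a Kalman filter. For spikes of bounded size, however, the PC scores are also uncertain. Later observations help to estimate the scores of earlier ones, and that help is useful only if the earlier observations are still available.

We answer both questions for bounded spikes, by means of two estimators. In the \textit{recursive reference-guided} (RRG) estimator, each window is read once and leaves a few new references behind. In the \textit{iterated reference-guided} (IRG) estimator, the windows are revisited and supply references to one another. Neither uses any knowledge of the motion. Theorem~\ref{thm:accuracy} gives their limiting accuracies for every continuous motion. Our main result, Theorem~\ref{thm:optimal}, shows that IRG is asymptotically minimax among all estimators, and RRG among all one-pass estimators with $o(p^2)$ bits of memory, with no limit on computation. Theorem~\ref{thm:stationary} solves the stationary single-spike case. There the two critical sampling rates differ by a factor of exactly two. Between them, the PC direction can be followed indefinitely, but every method with subquadratic memory loses it, even after an excellent start.

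Several lines of work are related. \citet{Seong2026} develop reference-guided estimation for bounded spikes and a fixed subspace, and attain the best direction within their signal subspace. The subspace tracking literature, surveyed by \citet{Balzano2018}, centers on low-memory rules such as that of \citet{Oja1982}. Exact high-dimensional limits are known for particular rules \citep{VandenBroeck1996,Wang2018,Dey2026}, and \citet{Bienstock2022} obtain rates under a drifting covariance. Memory lower bounds for related planted problems appear in \citet{Dudeja2024} and \citet{Garg2026}; they concern orders of magnitude. When the subspace takes finitely many values with known correlations, the Bayes problem is a multi-view low-rank model. Fixed-point equations like our \eqref{eq:equations} are known for such models \citep{Reeves2020,Nguyen2023}, and \citet{Ghasemian2016} predict a threshold of the same type for dynamic networks. To our knowledge, the adaptive minimax result for arbitrary motion, the exact limit of tracking with bounded memory, and the long-run formulas are new. Our iteration is a form of approximate message passing \citep{Bayati2011,Rangan2012}. The factor two traces back to the relation between linear filtering and smoothing errors found by \citet{Guo2005}.

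\section{Asymptotics of moving components and reused windows}\label{sec:model}

Fix $T>0$ and integers $r\ge m\ge1$. We observe
\[
x_i=\Theta_iz_i+g_i,\qquad i=1,\dots,n=\lfloor Tp\rfloor,
\]
where all $z_i\sim N(0,I_m)$ and $g_i\sim N(0,I_p)$ are independent, and the $p\times m$ loading matrices $\Theta_i$ are deterministic and unknown. Observation $i$ is made at time $i/p$ and has covariance $I+\Theta_i\Theta_i^\top$. We are also given a $p\times r$ matrix $V$ of orthonormal reference directions. The target is the current PC subspace $\cU=\spn(\Theta_n)$. The accuracy of an $m$-dimensional estimate is the sum of the squared cosines of its principal angles with $\cU$,
\[
\acc(\hat\cU)=\tr(P_{\hat\cU}P_{\cU}),
\]
where $P$ denotes orthogonal projection. Throughout, $\norm\cdot$ is the operator norm, $\norm\cdot_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order.

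We describe the motion only through inner products. For $\eta>0$, let $\mathcal P_p(\eta)$ be the set of all sequences $(\Theta_i)$ such that
\[
\norm{\Theta_i^\top\Theta_j-K(i/p,j/p)}\le\eta,\qquad \norm{V^\top\Theta_i-A(i/p)}\le\eta\qquad\text{for all }i,j.
\]

\begin{Assumption}\label{as:motion}
The functions $K:[0,T]^2\to\Real^{m\times m}$ and $A:[0,T]\to\Real^{r\times m}$ are continuous, each $K(t,t)$ is positive definite, and $K^0(s,t)=K(s,t)-A(s)^\top A(t)$ is a positive semidefinite kernel.
\end{Assumption}

The last condition only says that $K$ and $A$ can arise as inner products. Both the directions and the sizes of the spikes may vary with time.

\begin{Assumption}\label{as:reference}
The matrix $A(t_0)$ has rank $m$ for at least one $t_0\in[0,T]$.
\end{Assumption}

Thus the references may be weak and out of date. By Assumption~\ref{as:motion}, there are a Hilbert space $\mathcal H$ and linear maps $\psi(t):\Real^m\to\mathcal H$, continuous in $t$, with $\psi(s)^*\psi(t)=K^0(s,t)$. For positive semidefinite matrices or operators put $\phi(Q)=I-(I+Q)^{-1}$. For a bounded operator $\Gamma\succeq0$ on $\mathcal H$, define
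\begin{align*}
\cQ(t,\Gamma)&=K(t,t)-\psi(t)^*(I+\Gamma)^{-1}\psi(t)=A(t)^\top A(t)+\psi(t)^*\phi(\Gamma)\psi(t),\\
F(t,\Gamma)&=\psi(t)\,\phi(\cQ(t,\Gamma))\,\psi(t)^*.
\end{align*}
Here $\Gamma$ measures the information collected about the path, and $\cQ(t,\Gamma)$ is the part of $K(t,t)$ that it explains. The matrix $\phi(\cQ)$ is the explained part of the covariance of the scores, which determines the information $F$ contributed by an observation. The two limits of this paper solve
\begin{equation}\label{eq:equations}
\Gamma_\star=\int_0^TF(s,\Gamma_\star)\,ds\qquad\text{and}\qquad \Gamma(t)=\int_0^tF(s,\Gamma(s))\,ds .
\end{equation}
In the first equation every score is estimated from all the data. In the second it is estimated from the past alone. For strong spikes $\phi(\cQ)$ is close to $I$. If it is replaced by $I$, the two equations agree, and for one fixed spike they give the additive rule \eqref{eq:additive}.

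Write $\cT(\Gamma)=\int_0^TF(s,\Gamma)\,ds$ and $\Gamma_+=\int_0^T\psi(s)\psi(s)^*ds$.

\begin{lem}\label{lem:equations}
Under Assumptions \ref{as:motion}--\ref{as:reference}, each equation in \eqref{eq:equations} has a unique positive semidefinite solution. Both $\cT^k(0)$ and $\cT^k(\Gamma_+)$ converge to $\Gamma_\star$ in norm, and $\cQ(t,\Gamma_\star)$ is positive definite for every $t$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:equations}]
The map $\phi$ is operator monotone, operator concave and Lipschitz. Hence $\cQ$, $F$ and $\cT$ are monotone, concave and Lipschitz in $\Gamma$. Picard iteration settles the second equation.

Put $\Gamma^k=\cT^k(0)$, and choose $\delta>0$ so that $K(s,t)$ is invertible for $|s-t|\le\delta$. Suppose that $\cQ(s,\Gamma^k)\succ0$, $|s-t|\le\delta$ and $\cQ(t,\Gamma^{k+1})c=0$. Then $A(t)c=0$ and $\Gamma^{k+1}\psi(t)c=0$. The latter gives
\[
\int_0^Tc^\top K^0(t,s')\,\phi(\cQ(s',\Gamma^k))\,K^0(s',t)c\,ds'=0,
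\]
so $K^0(s,t)c=0$ by continuity. Therefore $K(s,t)c=0$, and $c=0$. Starting from $t_0$, positive definiteness thus spreads over $[0,T]$ in finitely many steps. By compactness, $\Gamma^j\succeq\beta\Gamma_+$ for some $j$ and some $\beta\in(0,1)$.

The map $\cT^j$ is monotone, concave and bounded above by $\Gamma_+$. So $\Gamma\succeq x\Gamma'$ with $x\in[0,1]$ implies $\cT^j(\Gamma)\succeq\{x+(1-x)\beta\}\cT^j(\Gamma')$. By induction,
\[
\{1-(1-\beta)^l\}\,\cT^{jl}(\Gamma_+)\preceq\cT^{jl}(0)\preceq\cT^{jl}(\Gamma_+).
\]
The iterates of $0$ increase, those of $\Gamma_+$ decrease, and every fixed point lies between them. The remaining claims follow.
\end{proof}

Divide the sample into $B$ consecutive windows whose sizes differ by at most one. That difference plays no role, and we write $L$ for the size, so that $L/p\to\eps:=T/B$. Let $X_b$ be the $p\times L$ data matrix of window $b$. Let $\Theta_{(b)}$ be its last loading matrix, and let $\Sigma_b$ be the average of $\Theta_i\Theta_i^\top$ over the window. We will use the identity
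\begin{equation}\label{eq:push}
\Psi^*(I+\eps\Psi\bW\Psi^*)^{-1}\Psi=\mathbf G(I+\eps\bW\mathbf G)^{-1},\qquad \mathbf G=\Psi^*\Psi,\quad\bW\succeq0,
\end{equation}
valid for any linear map $\Psi$ on $\Real^{mB}$. The left side therefore depends on $\Psi$ only through its Gram matrix, and does so continuously.

A reference computed from a window is correlated with the noise in that window. The following scheme removes the resulting bias. Fix a finite sequence of windows $b_1,\dots,b_J$, with repetitions allowed. Given coefficient matrices $D_{lj}$ of fixed sizes, define for $j=1,\dots,J$
\begin{equation}\label{eq:scheme}
U_j=VD_{0j}+\sum_{l<j}R_lD_{lj},\qquad
Y_j=X_{b_j}^\top U_j-\sum_{l<j:\,b_l=b_j}Y_lD_{lj},\qquad
R_j=\frac1pX_{b_j}Y_j-\eps U_j .
\end{equation}
We call $U_j$ a probe, $Y_j$ its corrected scores, and $R_j$ the new references. The next lemma says that they behave as if the window had never been used.

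\begin{lem}\label{lem:reuse}
Suppose that $\max_i\norm{\Theta_i}$ is bounded, and let $V$ be any deterministic matrix with bounded norm and a fixed number of columns. Let the $D_{lj}$ be $O_P(1)$, with arbitrary dependence on the data. Put $N_j=R_j-\eps\Sigma_{b_j}U_j$. Then $\norm{U_j}$ and $\norm{R_j}$ are $O_P(1)$, and as $p\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $\norm{\Phi N_j}\xrightarrow{P}0$ for all deterministic matrices $\Phi$ with bounded Frobenius norm.
\item If $b_j\ne b_l$, then $N_j^\top N_l\xrightarrow{P}0$.
\item If $b_j=b_l=b$, then both $N_j^\top N_l/\eps$ and $Y_j^\top Y_l/L$ equal $U_j^\top(I+\Sigma_b)U_l+o_P(1)$.
\end{enumerate}
\end{lem}

The proof, in Appendix S1, uses the Gaussian conditioning method of \citet{Bolthausen2014} and \citet{Bayati2011}.

\section{The reference-guided trackers}

\subsection{Windows as sources of reference directions}

Suppose that each window $c$ in some set $\mathcal C$ has supplied a pair $(Y_c,R_c)$ with $m$ columns. Following \citet{Yoon2024}, we call $\cS=\spn(V,R_c:c\in\mathcal C)$ the signal subspace. For $u=Vd_0+\sum_cR_cd_c$ in $\cS$, the corrected scores in window $b$ are
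\[
y_b(u)=X_b^\top u-Y_bd_b,
\]
with the last term omitted if $b\notin\mathcal C$. We show below that the coefficients of $u$ are unique with probability tending to one. To \textit{update window $b$ from $\cS$}, choose a matrix $U_b$ with $m$ orthonormal columns in $\cS$ that maximizes $\norm{y_b(U_b)}_F$, and return
\[
Y_b^{\rm new}=y_b(U_b),\qquad R_b^{\rm new}=X_bY_b^{\rm new}/p-\eps U_b .
\]
This requires an eigendecomposition of size at most $r+mB$.

\begin{itemize}
\item \textit{The RRG estimator.} For $b=1,\dots,B$, update window $b$ from $\spn(V,R_1,\dots,R_{b-1})$. Output $\hat\cU^{RRG}=\spn(U_B)$.
\item \textit{The IRG estimator.} Put $\cS^0=\spn(V)$. For $j=0,\dots,k$, update every window from $\cS^j$, and let $\cS^{j+1}$ be the span of $V$ and the $B$ new reference matrices. Output the last $\spn(U_B)$ as $\hat\cU^{IRG}$.
\end{itemize}
Neither estimator involves $K$ or $A$, and the integers $k$ and $B$ only need to be large. Define
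\[
\alpha^{IRG}=\tr\{K(T,T)^{-1}\cQ(T,\Gamma_\star)\},\qquad
\alpha^{RRG}=\tr\{K(T,T)^{-1}\cQ(T,\Gamma(T))\}.
\]

\begin{thm}\label{thm:accuracy}
Suppose Assumptions \ref{as:motion}--\ref{as:reference} hold, and let $\delta>0$. Take $k$ sufficiently large, then $B$ sufficiently large, and then $\eta$ sufficiently small. As $p\to\infty$,
\[
\sup_{\mathcal P_p(\eta)}\mathbb P\big(|\acc(\hat\cU^{IRG})-\alpha^{IRG}|>\delta\big)\to0,\qquad
\sup_{\mathcal P_p(\eta)}\mathbb P\big(|\acc(\hat\cU^{RRG})-\alpha^{RRG}|>\delta\big)\to0 .
\]
The second statement also holds for an implementation that reads each observation once, in order, and stores $O(Bp\log p)$ bits.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:accuracy}]
Fix any sequence of parameters in $\mathcal P_p(\eta)$. We write $\approx$ when two quantities differ in norm by at most $\omega_B+o_P(1)$ for all $\eta$ small enough given $B$. Here $\omega_B$ is deterministic, is the same for all windows, and tends to zero as $B\to\infty$. Uniform continuity of $K$ gives $\Sigma_b\approx\Theta_{(b)}\Theta_{(b)}^\top$.

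Consider a signal subspace whose references were produced by \eqref{eq:scheme} with $O_P(1)$ coefficients. For a deterministic bounded vector $x$, Lemma~\ref{lem:reuse} gives, uniformly in $d$,
\begin{align}
\Big\Vert x-Vd_0-\sum_cR_cd_c\Big\Vert^2
={}&\Big\Vert x-Vd_0-\eps\sum_c\Sigma_cU_cd_c\Big\Vert^2+\eps\sum_cd_c^\top(I+U_c^\top\Sigma_cU_c)d_c\notag\\
&+o_P(1)(\norm x^2+\norm d^2).\label{eq:distance}
\end{align}
Taking $x=0$ shows that the Gram matrix of $[V,R_c:c\in\mathcal C]$ has an $O_P(1)$ inverse. Unit vectors of $\cS$ therefore have $O_P(1)$ coefficients, and by induction Lemma~\ref{lem:reuse} applies to every update.

Apply Lemma~\ref{lem:reuse}(iii) with the probe $[V,R_c:c\in\mathcal C]$. It gives $\norm{y_b(u)}^2/L=1+u^\top\Sigma_bu+o_P(1)$, uniformly over unit vectors $u\in\cS$. The maximum of $\norm{U^\top\Theta_{(b)}}_F^2$ over orthonormal $m$-frames $U$ in $\cS$ is $\tr(\Theta_{(b)}^\top P_\cS\Theta_{(b)})$. So the positive semidefinite matrix $\Theta_{(b)}^\top(P_\cS-U_bU_b^\top)\Theta_{(b)}$ has trace $\approx0$, and
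\begin{equation}\label{eq:select}
\hat Q_b:=\Theta_{(b)}^\top U_bU_b^\top\Theta_{(b)}\approx\Theta_{(b)}^\top P_\cS\Theta_{(b)} .
\end{equation}

Next put $P^\perp=I-VV^\top$. Minimizing \eqref{eq:distance} over $d$ is a ridge regression, and yields
\[
\norm{x-P_\cS x}^2=x^\top P^\perp(I+\hat\Gamma)^{-1}P^\perp x+o_P(1),
\]
where
\[
\hat\Gamma=\eps\sum_{c\in\mathcal C}P^\perp\Sigma_cU_c(I+U_c^\top\Sigma_cU_c)^{-1}U_c^\top\Sigma_cP^\perp
\approx\eps\sum_{c\in\mathcal C}P^\perp\Theta_{(c)}\phi(\hat Q_c)\Theta_{(c)}^\top P^\perp .
\]
The last step uses $\eps|\mathcal C|\le T$ and $D^\top(I+DD^\top)^{-1}D=\phi(D^\top D)$ with $D=U_c^\top\Theta_{(c)}$. The inner products of the matrices $P^\perp\Theta_{(c)}$ are within $O(\eta)+o(1)$ of those of the maps $\psi(c\eps)$. By \eqref{eq:push} and \eqref{eq:select}, an update of window $b$ from $\cS$ therefore satisfies
\begin{equation}\label{eq:update}
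\hat Q_b^{\rm new}\approx\cQ\Big(b\eps,\ \eps\sum_{c\in\mathcal C}\psi(c\eps)\phi(\hat Q_c)\psi(c\eps)^*\Big).
\end{equation}

For IRG, the sum in \eqref{eq:update} is empty in sweep $0$ and is a Riemann sum over $[0,T]$ afterwards. Induction gives $\hat Q_b\approx\cQ(b\eps,\cT^j(0))$ in sweep $j$, for each fixed $j$, and Lemma~\ref{lem:equations} applies. For RRG, put $e_b=\norm{\hat Q_b-\cQ(b\eps,\Gamma(b\eps))}$. The Lipschitz bounds and \eqref{eq:update} give $e_b\le C\eps\sum_{c<b}e_c+\omega_B+o_P(1)$, with $C$ independent of $B$. Gronwall's inequality gives $e_B\approx0$. Both limits now follow from $\acc(\spn(U_B))=\tr\{(\Theta_n^\top\Theta_n)^{-1}\hat Q_B\}$.

During window $b$, RRG only needs $R_1,\dots,R_{b-1}$ and the running sum of $x_ix_i^\top[V,R_1,\dots,R_{b-1}]$. Store these $O(Bp)$ numbers as multiples of $p^{-3}$ in $[-p^3,p^3]$. Overflow has vanishing probability. Since $\norm{X_b}^2/p=O_P(1)$, the stored references are within $o_P(1)$ of those given by \eqref{eq:scheme} with the same coefficients. Each probe is orthonormal and maximizes the normalized criterion up to $o_P(1)$. The argument above allows these errors.
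\end{proof}

\subsection{A single spike in stationary motion}

Let $m=r=1$ and $\Theta_i=\sqrt\lambda\,u_i$ with unit vectors $u_i$. Take
\begin{equation}\label{eq:stationary}
K(s,t)=\lambda\rho(t-s),\qquad A(t)=a\sqrt\lambda\,\rho(t),\qquad 0<a<1,
\end{equation}
where $\rho$ is any continuous, integrable correlation function on $\Real$. The reference has alignment $a$ at time zero and then goes out of date. With $f(\omega)=\int\rho(t)e^{-i\omega t}dt$, define
\[
h(q)=\frac{\lambda^2q}{1+\lambda q},\qquad
q_2(x)=\frac1{2\pi}\int_\Real\frac{xf(\omega)^2}{1+xf(\omega)}\,d\omega,\qquad
q_1(x)=\frac1x\int_0^xq_2(y)\,dy,
\]
with $q_1(0)=0$, and put
\[
\nu=\lambda^2\int_\Real\rho(t)^2dt .
\]
We use two classical facts \citep{Yovits1955,Guo2005}. Suppose that a stationary Gaussian process with covariance $\rho$ is observed in white noise at signal-to-noise ratio $x$. Its error variance at time zero is $1-q_2(x)$ given the observations on $\Real$, and $1-q_1(x)$ given those on either half-line.

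\begin{thm}\label{thm:stationary}
Under \eqref{eq:stationary}, $\alpha^{IRG}$ and $\alpha^{RRG}$ converge as $T\to\infty$. Their limits $\alpha_\infty^{IRG}$ and $\alpha_\infty^{RRG}$ do not depend on $a$.
\begin{enumerate}[label=(\roman*)]
\item Let $x_\star$ be the largest nonnegative root of $x=h(q_2(x))$. Then
\begin{equation}\label{eq:area}
\int_0^{\alpha_\infty^{IRG}}h(q)\,dq=\int_0^{x_\star}\{q_2(x)-h^{-1}(x)\}\,dx .
\end{equation}
In particular, $\alpha_\infty^{IRG}>0$ if and only if $\nu>1$.
\item The limit $\alpha_\infty^{RRG}$ is the largest nonnegative root of $q=q_1(h(q))$. In particular, $\alpha_\infty^{RRG}>0$ if and only if $\nu>2$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:stationary}]
Let $k_t\in L^2(\Real)$ be the translate by $t$ of the function with Fourier transform $\sqrt f$, so that $\langle k_s,k_t\rangle=\rho(t-s)$. For a bounded weight $w\ge0$ on $\Real$, put
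\[
\Gamma_w=\int w(s)k_sk_s^*\,ds,\qquad q[w](t)=\langle k_t,\phi(\Gamma_w)k_t\rangle .
\]
Thus $\Gamma_w=\mathcal K^*w\mathcal K$, where $(\mathcal Kv)(s)=\langle k_s,v\rangle$ is a bounded operator because $f$ is bounded. Define $q_a[w]\ge q[w]$ in the same way after adding $a^2(1-a^2)^{-1}k_0k_0^*$ to $\Gamma_w$. With $\psi(t)=\sqrt\lambda(I-a^2k_0k_0^*)^{1/2}k_t$, the weights $\lambda\phi(\cQ)$ in the two equations \eqref{eq:equations} satisfy, respectively,
\[
w_T=h(q_a[w_T])\ \text{ on }[0,T],\qquad \tilde w(t)=h\big(q_a[\tilde w1_{[0,t]}](t)\big)\ \text{ for }t\ge0,
\]
where $w_T=0$ outside $[0,T]$. Moreover, $w_T(T)=h(\alpha^{IRG})$ and $\tilde w(T)=h(\alpha^{RRG})$. We record four properties.
\begin{enumerate}[label=(\alph*)]
\item Both $q[w]$ and $q_a[w]$ are increasing and concave in $w$. They are uniformly equicontinuous in $t$.
\item If $w_j\to w$ boundedly and pointwise, then $q[w_j]\to q[w]$ pointwise, because $\Gamma_{w_j}\to\Gamma_w$ strongly. Adding a reference term located at times $-T_j\to-\infty$ does not change the limit, because $k_{-T_j}\to0$ weakly.
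\item Uniformly in $t$, $q[w](t)=\int w(s)\rho(t-s)^2ds+O(\norm w_\infty^2)$.
\item The quantity $1-q[w](t)$ is the error variance for the time-varying signal-to-noise ratio $w$. So $q[w](0)$ equals $q_2(x)$ for $w\equiv x$, and $q_1(x)$ for $w=x1_{(-\infty,0]}$ or $w=x1_{[0,\infty)}$.
\end{enumerate}
The maps $h\circ q_2$ and $q_1\circ h$ are bounded, increasing and strictly concave. They vanish at zero, with slopes $\nu$ and $\nu/2$. Each has one positive fixed point if its slope exceeds one, and none otherwise.

(i) By (a) and (b), every sequence $T\to\infty$ has a subsequence along which $w_T(T+\cdot)$ converges pointwise. The limit $w$ vanishes on $(0,\infty)$, and on $(-\infty,0]$ it is continuous and satisfies $w=h(q[w])$. Then $\sup w\le h(q_2(\sup w))$, so $w=0$ if $\nu\le1$. In that case $x_\star=0$, and (i) holds. Assume from now on that $\nu>1$.

We need a comparison principle. Let $I_2\subset I_1$ be intervals, and let $w_i$ be bounded, bounded away from zero on $I_i$, and zero elsewhere. If $w_1\ge h(q[w_1])$ on $I_1$ and $w_2\le h(q[w_2])$ on $I_2$, then $w_1\ge w_2$. Indeed, suppose that $\beta=\inf_{I_2}w_1/w_2<1$, and put $q_-=\inf_{I_2}q[w_2]>0$. By (a),
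\[
w_1\ge h(\beta q[w_2])\ge\beta\,\frac{1+\lambda q_-}{1+\beta\lambda q_-}\,w_2\qquad\text{on }I_2,
\]
which contradicts the definition of $\beta>0$.

For large $R$, the integral operator on $[0,R]$ with kernel $\lambda^2\rho(t-s)^2$ has top eigenvalue above one, as is seen by testing it on constants. The kernel is nonnegative and is positive near the diagonal, so there is a continuous, strictly positive top eigenfunction. By (c), a small multiple $w_0$ of it satisfies $w_0\le h(q[w_0])$ on $[0,R]$. Lemma~\ref{lem:equations} gives $w_T>0$ on $[0,T]$. Comparing $w_T$ with translates of $w_0$ gives $w_T\ge\min_{[0,R]}w_0$ on $[0,T]$ for all $T\ge R$.

Every subsequential limit $w$ is therefore bounded away from zero on $(-\infty,0]$, and comparison shows that the limit is unique. Comparing $w$ with its translates to the left shows that $w$ is nonincreasing. By (b), $w(-\infty)$ is a positive fixed point of $h\circ q_2$, so it equals $x_\star$.

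It remains to find $w(0)$. Put $w^R=w1_{[-R,0]}$, which has bounded variation. The operators $\Gamma_{w^R(\cdot-y)}$, $y\in\Real$, are unitarily equivalent. Their derivative at $y=0$ exists in trace norm and equals $-\int k_sk_s^*\,dw^R(s)$. Differentiating the constant function $\log\det(I+\Gamma_{w^R(\cdot-y)})$ gives $\int(1-q[w^R])\,dw^R=0$. Since $\int dw^R=0$, we obtain, after separating the two jumps,
\[
w(-R)\,q[w^R](-R)+\int_{(-R,0)}q[w^R]\,dw-w(0)\,q[w^R](0)=0 .
\]
Let $R\to\infty$. By (b), (d) and dominated convergence,
\[
x_\star q_1(x_\star)+\int_{x_\star}^{w(0)}h^{-1}(x)\,dx-w(0)h^{-1}(w(0))=0 .
\]
This is \eqref{eq:area}, because $h^{-1}(w(0))=\alpha_\infty^{IRG}$, $xq_1(x)=\int_0^xq_2$, and $xh^{-1}(x)-\int_0^xh^{-1}=\int_0^{h^{-1}(x)}h$.

(ii) Let $\underline q$ and $\overline q$ be the lower and upper limits of $h^{-1}(\tilde w(T))$. By (a), (b) and (d),
\[
\overline q\le q_1(h(\overline q)),\qquad \underline q\ge q_1(h(\underline q)).
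\]
It therefore suffices to show that $\underline q>0$ when $\nu>2$. The function $\tilde w$ is continuous, with $\tilde w(0)=h(a^2)>0$. A first zero $t$ would force $\int_0^t\tilde w(s)\rho(t-s)^2ds=0$, which is impossible, so $\tilde w>0$ everywhere. Choose $R$ with $\lambda^2\int_0^R\rho^2>1$. By (c), there is $0<x<\min_{[0,R]}\tilde w$ with $h(q[x1_{[-R,0]}](0))>x$. At a first time $t$ with $\tilde w(t)=x$, monotonicity would give $\tilde w(t)>x$. Hence $\tilde w>x$ at all times.
\end{proof}

Sampling the same motion twice as often replaces $\rho(t)$ by $\rho(t/2)$ and doubles $\nu$. The critical sampling rate of RRG is thus twice that of IRG. We show next that neither rate can be improved.

\subsection{Optimality for multiple spikes and arbitrary motion}

A \textit{one-pass estimator with $\ell$ bits} keeps a state in $\{0,1\}^\ell$. On receiving $x_i$, it replaces the state by a function of the state and $x_i$. Its output is a function of the final state. These functions are arbitrary measurable maps, and may depend on $i$, $p$, $K$, $A$, $V$ and a random seed.

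The lower bounds use a prior under which the loadings are constant on each window. Fix $B\ge T$ and $\varsigma\in(0,1]$, and put
\[
\bK^0=\big(K^0(b\eps,c\eps)\big)_{b,c\le B}+\varsigma I,\qquad
\mathbf A=[A(\eps),\dots,A(B\eps)],\qquad
\bK=\mathbf A^\top\mathbf A+\bK^0 .
\]
The prior is
\begin{equation}\label{eq:prior}
\bT=[\Theta_{(1)},\dots,\Theta_{(B)}]=V\mathbf A+\Xi,\qquad\text{the rows of $\Xi$ independent }N(0,\bK^0/p).
\end{equation}
Then $\E\bT^\top\bT=\bK$. Also $\bT^\top\bT\to\bK$ and $V^\top\bT\to\mathbf A$ in every $L^q$, $q<\infty$. For $\bW=\operatorname{Diag}(W_1,\dots,W_B)\succeq0$, define
\[
\bE(\bW)=\{(\bK^0)^{-1}+\eps\bW\}^{-1},\qquad Q_b(\bW)=\bK_{bb}-\bE(\bW)_{bb},
\]
where subscripts denote $m\times m$ blocks. Each $Q_b$ is positive semidefinite and increasing in $\bW$. In the next two lemmas, expectations include the prior, $P=P_{\hat\cU}$, and $p\to\infty$ with $B$ and $\varsigma$ fixed.

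\begin{lem}\label{lem:all}
Put $\bW^{(0)}=I$ and $W_b^{(j+1)}=\phi(Q_b(\bW^{(j)}))$. For every sequence of estimators and every fixed $j$,
\[
\E\,\Theta_{(B)}^\top P\Theta_{(B)}\preceq Q_B(\bW^{(j)})+o(1)I .
\]
\end{lem}

\begin{lem}\label{lem:memory}
There is a constant $C_0$, depending only on $m$ and $\max_t\norm{K(t,t)}$, with the following property. Define successively
\[
\bar W_b=\phi\big(Q_b(\operatorname{Diag}(\bar W_1,\dots,\bar W_{b-1},0,\dots,0))\big)+C_0\sqrt\eps\,I .
\]
For every sequence of one-pass estimators with $o(p^2)$ bits,
\[
\E\,\Theta_{(B)}^\top P\Theta_{(B)}\preceq Q_B(\bar\bW)+o(1)I .
\]
\end{lem}

The proofs are in Appendices S2 and S3. The first shows that the posterior mean approximately solves a ridge equation, which an instance of \eqref{eq:scheme} also solves. The second shows that a short summary of a window retains Fisher information only through the estimable part of the scores. We now state the main result.

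\begin{thm}\label{thm:optimal}
Suppose Assumptions \ref{as:motion}--\ref{as:reference} hold. For a class of estimators, let
\[
\mathcal A_p(\eta)=\sup_{\hat\cU}\ \inf_{\mathcal P_p(\eta)}\E\acc(\hat\cU),
\]
where the supremum is over the class.
\begin{enumerate}[label=(\roman*)]
\item For the class of all estimators, including those that know $K$ and $A$,
\[
\lim_{\eta\downarrow0}\liminf_{p\to\infty}\mathcal A_p(\eta)=\lim_{\eta\downarrow0}\limsup_{p\to\infty}\mathcal A_p(\eta)=\alpha^{IRG}.
\]
\item For the class of one-pass estimators with $\ell_p$ bits, where $\ell_p/(p\log p)\to\infty$ and $\ell_p/p^2\to0$, both limits equal $\alpha^{RRG}$.
\end{enumerate}
In particular, under \eqref{eq:stationary}, the best attainable accuracy stays bounded away from zero as $T\to\infty$ if and only if $\nu>1$ in case (i), and if and only if $\nu>2$ in case (ii).
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
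Theorem~\ref{thm:accuracy} shows that both values are attained. For the converse, fix $\eta>0$. If $B$ is large and $\varsigma$ is small, the prior \eqref{eq:prior} gives $\mathcal P_p(\eta)$ probability tending to one. Since the accuracy is bounded and $\Theta_{(B)}^\top\Theta_{(B)}\to\bK_{BB}$ in $L^2$, every sequence of estimators satisfies
\[
\inf_{\mathcal P_p(\eta)}\E\acc(\hat\cU)\le\tr\big\{\bK_{BB}^{-1}\,\E\,\Theta_{(B)}^\top P\Theta_{(B)}\big\}+o(1).
\]
Apply Lemma~\ref{lem:all} or Lemma~\ref{lem:memory}, let $p\to\infty$, and then let $\varsigma\downarrow0$. By \eqref{eq:push}, $Q_b(\bW)$ converges, locally uniformly in $\bW$, to
\[
\cQ\Big(b\eps,\ \eps\sum_c\psi(c\eps)W_c\psi(c\eps)^*\Big).
\]

(i) For fixed $j$, convergence of Riemann sums gives $Q_B(\bW^{(j)})\to\cQ(T,\cT^j(\Gamma_+))$ as $B\to\infty$. Now let $j\to\infty$ and use Lemma~\ref{lem:equations}.

(ii) The operators $\bar\Gamma_b=\eps\sum_{c\le b}\psi(c\eps)\bar W_c\psi(c\eps)^*$ satisfy
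\[
\bar\Gamma_b=\bar\Gamma_{b-1}+\eps F(b\eps,\bar\Gamma_{b-1})+O(\eps^{3/2}),\qquad\bar\Gamma_0=0 .
\]
This is an Euler scheme for the second equation in \eqref{eq:equations}. Hence $\bar\Gamma_B\to\Gamma(T)$ as $B\to\infty$.

The final statement follows from Theorem~\ref{thm:stationary}.
\end{proof}

\section{A worked example}

A direction that diffuses on the sphere corresponds to $\rho(t)=e^{-\kappa|t|}$. Then
\[
\nu=\frac{\lambda^2}{\kappa},\qquad q_2(x)=1-(1+2x/\kappa)^{-1/2},\qquad q_1(x)=\frac{q_2(x)}{2-q_2(x)} .
\]
For $\lambda^2>2\kappa$, the limit $\alpha_\infty^{RRG}$ is the root in $(0,1)$ of $\lambda^2(1-q)^2=2\kappa(1+\lambda q)$. For $\lambda^2>\kappa$, let $q_\star=q_2(x_\star)$, which is the root in $(0,1)$ of $2\lambda^2(1-q)^2=\kappa(2-q)(1+\lambda q)$. Then \eqref{eq:area} reads
\[
\lambda\alpha_\infty^{IRG}-\log(1+\lambda\alpha_\infty^{IRG})=\lambda q_\star-\log(1+\lambda q_\star)-\frac{\kappa q_\star^2}{2(1-q_\star)} .
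\]
For instance, $\lambda=1$ and $\kappa=1/2$ give $q_\star=(9-\sqrt{41})/10$ and $\alpha_\infty^{IRG}\approx0.114$. The IRG estimator keeps a cosine of about $0.34$ with the current direction. At the same parameters, the long-run accuracy of every one-pass method with $o(p^2)$ bits is zero.

\section{Discussion}

Carrying the past forward as reference directions cannot be improved by any summary of size $o(p^2)$. It can be improved by returning to the old observations and estimating their scores again, and for weak spikes this decides whether tracking is possible at all.

The results assume Gaussian data, isotropic noise of known level, and a known number of spikes. They are first-order limits, with $p\to\infty$ taken before $T\to\infty$, and they do not prescribe $B$ and $k$ at a given $p$. The estimators need an informative reference at one time, so a start without any reference is not covered. It remains open how the critical value of $\nu$ passes from $2$ to $1$ when the memory is a constant multiple of $p^2$.

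\clearpage
\section*{Supporting Information}

\subsection*{Appendix S1: Proof of Lemma \ref{lem:reuse}}

\begin{proof}
Every quantity in the lemma is a polynomial of bounded degree in the entries of the $D_{lj}$. By Lagrange interpolation, its norm on a compact set of coefficients is at most a constant times its largest norm on a fixed finite grid. It therefore suffices to treat fixed deterministic coefficients.

Write $X_b=S_b+G_b$, where $S_b$ has columns $\Theta_iz_i$, and condition on the $z_i$. The scheme uses $G_b$ only through finitely many products $G_b^\top u$ and $G_by$. Each vector $u$ or $y$ is determined by earlier products. For each $b$, orthonormalize the vectors $u$ in order of appearance to get $a_1,a_2,\dots$, and the vectors $y$ to get $e_1,e_2,\dots$. If a vector adds no new direction, append an arbitrary new unit direction.

Given the earlier products, the restriction of $G_b$ to the orthogonal complements of the earlier $a$'s and $e$'s is standard Gaussian. Thus the part of $G_b^\top a_\mu$ orthogonal to the earlier $e$'s is a fresh standard Gaussian vector in that complement. Complete it with independent noise to $\xi_\mu\sim N(0,I_L)$. In the same way, obtain $\zeta_\nu\sim N(0,I_p)$ from $G_be_\nu$. Over all windows, these vectors are independent of one another and of the $z_i$. Put
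\[
G_b'=\sum_\mu a_\mu\xi_\mu^\top,\qquad G_b''=\sum_\nu\zeta_\nu e_\nu^\top .
\]
If $e_\nu$ appears before $a_\mu$, then $a_\mu^\top G_be_\nu=a_\mu^\top\zeta_\nu$, while $\xi_\mu^\top e_\nu$ is $N(0,1)$. In the other order, the two expressions exchange roles. Consequently
\[
(G_b-G_b'-G_b'')^\top a_\mu=-\sum_{\nu\text{ earlier}}e_\nu(e_\nu^\top\xi_\mu)-\sum_{\nu\text{ later}}e_\nu(\zeta_\nu^\top a_\mu)=O_P(1),
\]
and likewise $(G_b-G_b'-G_b'')e_\nu=O_P(1)$. In each product of the scheme we may therefore replace $G_b$ by $G_b'+G_b''$, at a cost of $O_P(1)$ times the norm of the vector.

The vectors $\zeta_\nu/\sqrt p$ of all windows are asymptotically orthonormal, as are the vectors $\xi_\mu/\sqrt L$ of each window. Second moments give
\[
\norm{\Phi\zeta_\nu}=O_P(1),\qquad \norm{S_b\xi_\mu}=O_P(\sqrt p),\qquad \norm{S_bS_b^\top/L-\Sigma_b}_F=O_P(p^{-1/2}).
\]
The matrices $S_b$, $G_b'$ and $G_b''$ have norm $O_P(\sqrt p)$. With $b=b_j$, we prove by induction that $\norm{U_j}=O_P(1)$ and
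\begin{equation}\label{eq:fresh}
Y_j=(S_b+G_b')^\top U_j+o_P(\sqrt p),\qquad N_j=G_b''Y_j/p+o_P(1).
\end{equation}
The induction hypothesis gives
\[
U_j=VD_{0j}+\sum_{l<j}\big(\eps\Sigma_{b_l}U_l+G_{b_l}''Y_l/p\big)D_{lj}+o_P(1),
\]
which is $O_P(1)$. The matrices $V$ and $\Sigma_{b_l}$ have bounded Frobenius norm, and the columns of $Y_l$ lie in the span of the $e$'s of window $b_l$. Hence
\[
(G_b'')^\top U_j=\sum_{l<j:\,b_l=b}Y_lD_{lj}+o_P(\sqrt p).
\]
This cancels the correction in \eqref{eq:scheme} and proves the first half of \eqref{eq:fresh}. The columns of $U_j$ lie in the span of the $a$'s, so
\[
(S_b+G_b')(S_b+G_b')^\top U_j/p=\eps(\Sigma_b+I)U_j+o_P(1).
\]
This proves the second half of \eqref{eq:fresh}, and also the formula for $Y_j^\top Y_l/L$. The claims about $N_j$ follow from \eqref{eq:fresh} and the stated properties of the $\zeta_\nu$.
\end{proof}

\subsection*{Appendix S2: Proof of Lemma \ref{lem:all}}

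In this appendix and the next, write $\Theta_b$ for $\Theta_{(b)}$. Then $X_b=\Theta_bZ_b^\top+G_b$, where $Z_b$ is the $L\times m$ matrix of scores. A subscript $b$ on a $p\times mB$ matrix denotes its $b$th block of $m$ columns. Since the bounds concern averages over a prior, we may fix any random seed and take the estimators to be deterministic.

\begin{proof}
It suffices to bound the limit of $\E\Theta_B^\top P\Theta_B$ along a subsequence on which it converges.

\medskip\noindent\textit{Step 1: choosing a ridge.} On $\Real^{p\times mB}$ with the Frobenius inner product, define the self-adjoint operator
\[
(\mathcal L\mathbf U)_b=\{\mathbf U(\bK^0)^{-1}\}_b+\eps U_b-p^{-1}X_bX_b^\top U_b(I+\bK_{bb})^{-1}.
\]
It is a function of the data. Fix $\tau_0>0$ and $\delta>0$, and divide $[0,\tau_0)$ into more than $\tr(\bK)/\delta$ equal half-open intervals. The spectral projections of $-\mathcal L$ on these intervals are mutually orthogonal, and $\E\norm\bT_F^2=\tr\bK$. So one of them, $\Pi$, satisfies
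\begin{equation}\label{eq:window}
\E\norm{\Pi\bT}_F^2\le\delta .
\end{equation}
Pass to a further subsequence on which the interval is fixed, and let $\tau$ be its midpoint. On the range of $I-\Pi$, the inverse of $\mathcal L+\tau$ is bounded by a constant independent of $p$.

Reveal the extra observation $\mathbf O=\sqrt{\tau p}\,\bT+\Xi'$, where $\Xi'$ is an independent standard Gaussian matrix. Put
\[
\boldsymbol\Lambda=(\bK^0)^{-1}+\tau I,\qquad \bV=V\mathbf A(\bK^0)^{-1}+\sqrt{\tau/p}\,\mathbf O,\qquad \bH=\bT\boldsymbol\Lambda-\bV .
\]
Since $\bH=\Xi(\bK^0)^{-1}-\sqrt{\tau/p}\,\Xi'$, we have $\bH^\top\bH\xrightarrow{P}\boldsymbol\Lambda$ and $\bH^\top\bT\xrightarrow{P}I$.

\medskip\noindent\textit{Step 2: the posterior mean solves a ridge equation.} Let $\mathcal D$ be generated by the data and $\mathbf O$, and put $\bar\bT=\E[\bT\mid\mathcal D]$. The gradients of the joint log posterior with respect to $\Theta_b$ and $Z_b$ are
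\[
-p\bH_b+X_bZ_b-\Theta_bZ_b^\top Z_b\qquad\text{and}\qquad X_b^\top\Theta_b-Z_b(I+\Theta_b^\top\Theta_b).
\]
Let $\chi$ be either $1$ or $\langle\mathbf e,\bT-\bar\bT\rangle$, where $\mathbf e$ is $\mathcal D$-measurable with $\norm{\mathbf e}_F=1$. Integrate the gradients against $\chi$ by parts. The gradient of $\chi$ in $\bT$ has norm at most one, and its gradient in $Z_b$ is zero. Since $Z_b^\top Z_b/p\to\eps I$ and $\Theta_b^\top\Theta_b\to\bK_{bb}$ in every $L^q$, we get
\begin{align*}
\E[\chi(\bH_b+\eps\Theta_b)\mid\mathcal D]&=p^{-1}X_b\,\E[\chi Z_b\mid\mathcal D]+o_P(1),\\
\E[\chi Z_b\mid\mathcal D](I+\bK_{bb})&=X_b^\top\E[\chi\Theta_b\mid\mathcal D]+o_P(\sqrt p).
\end{align*}
As $\norm{X_b}=O_P(\sqrt p)$, eliminating $Z_b$ yields
\begin{equation}\label{eq:ridge}
(\mathcal L+\tau)\,\E[\chi\bT\mid\mathcal D]=\E[\chi\mid\mathcal D]\,\bV+o_P(1).
\end{equation}
For $\chi=1$ this reads $(\mathcal L+\tau)\bar\bT=\bV+o_P(1)$. It is a many-window analogue of the equation that defines the negatively ridged vectors of \citet{Yoon2024}.

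For the other choice of $\chi$, the right side of \eqref{eq:ridge} is $o_P(1)$. Then $(I-\Pi)\E[\chi\bT\mid\mathcal D]$ tends to zero in probability, and in $L^1$ by uniform integrability. With \eqref{eq:window}, this gives
\[
\E\chi^2=\E\langle\mathbf e,\E[\chi\bT\mid\mathcal D]\rangle\le(\delta\,\E\chi^2)^{1/2}+o(1),
\]
so $\E\chi^2\le\delta+o(1)$. Now $\norm{P(\Theta_B-\bar\Theta_B)}_F^2$ is a sum of $m^2$ terms of the form $\chi^2$. Since $P$ is $\mathcal D$-measurable,
\begin{equation}\label{eq:tomean}
\E\,\Theta_B^\top P\Theta_B\preceq\E\,\bar\Theta_B^\top\bar\Theta_B+(m^2\delta+o(1))I .
\end{equation}

\medskip\noindent\textit{Step 3: an explicit approximate solution.} Starting from $\bW^0=0$, define
\[
\bE^k=(\boldsymbol\Lambda+\eps\bW^k)^{-1},\qquad Q_b^k=\bK_{bb}-\bE^k_{bb},\qquad W_b^{k+1}=\phi(Q_b^k).
\]
The $\bW^k$ increase to a fixed point $\bW^\infty\preceq I$, and the $\bE^k$ decrease to a limit $\bE^\infty$. Starting from $\mathbf R^0=0$ and $Y_b^0=0$, set
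\begin{align*}
\hat\bT^k&=(\bV+\mathbf R^k)\bE^k,& U_b^k&=\hat\Theta_b^k(I+Q_b^k)^{-1},\\
Y_b^{k+1}&=(X_b^\top\hat\Theta_b^k-Y_b^k\bE^k_{bb})(I+Q_b^k)^{-1},& R_b^{k+1}&=X_bY_b^{k+1}/p-\eps U_b^k .
\end{align*}
Given $(\bT,\mathbf O)$, this is an instance of \eqref{eq:scheme}, with $\bV$ in place of $V$ and $\Sigma_b=\Theta_b\Theta_b^\top$. Put $\mathbf N^k=\mathbf R^k-\eps\bT\bW^k$. We claim that, for $l\le k$ and in probability,
\begin{equation}\label{eq:se}
[\bT,\bH]^\top\mathbf N^k\to0,\qquad (\mathbf N^k)^\top\mathbf N^l\to\eps\bW^l,\qquad (Y_b^k)^\top Y_b^l/L\to W_b^l .
\end{equation}
The claim is trivial for $k=0$, and its last two parts are trivial for $l=0$. Suppose that it holds up to $k$. Since $\bT-\hat\bT^k=(\bH-\mathbf N^k)\bE^k$, for $l\le k$ we get
\[
\bT^\top\hat\bT^l\to\bK-\bE^l,\qquad(\hat\bT^k)^\top\hat\bT^l\to\bK-\bE^l .
\]
Therefore $\Sigma_bU_b^k=\Theta_bW_b^{k+1}+o_P(1)$, and
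\[
(U_b^k)^\top(I+\Sigma_b)U_b^l\to(I+Q_b^k)^{-1}(Q_b^l+Q_b^kQ_b^l)(I+Q_b^l)^{-1}=W_b^{l+1}.
\]
Lemma~\ref{lem:reuse} now gives \eqref{eq:se} for $k+1$.

In particular, in probability,
\[
\norm{\hat\bT^{k+1}-\hat\bT^k}_F^2\to\tr(\bE^k-\bE^{k+1}),\qquad \norm{Y_b^{k+1}-Y_b^k}_F^2/L\to\tr(W_b^{k+1}-W_b^k).
\]
Both limits vanish as $k\to\infty$. The definitions can be rewritten as
\begin{align*}
Y_b^{k+1}(I+\bK_{bb})&=X_b^\top\hat\Theta_b^k+(Y_b^{k+1}-Y_b^k)\bE^k_{bb},\\
\hat\bT^{k+1}(\boldsymbol\Lambda+\eps\bW^{k+1})+\eps\hat\bT^k(I-\bW^{k+1})&=\bV+p^{-1}[X_1Y_1^{k+1},\dots,X_BY_B^{k+1}].
\end{align*}
Hence $\norm{(\mathcal L+\tau)\hat\bT^k-\bV}_F\le\delta_k+o_P(1)$ for constants $\delta_k\to0$.

\medskip\noindent\textit{Step 4: comparison.} Steps 1--3 give $\norm{(I-\Pi)(\bar\bT-\hat\bT^k)}_F\le C\delta_k+o_P(1)$, with $C$ independent of $k$ and $p$. Also $\norm{\hat\bT^k}_F^2\xrightarrow{P}\tr(\bK-\bE^k)$, and $\E\norm{\Pi\bar\bT}_F^2\le\delta$ by \eqref{eq:window} and Jensen's inequality. Let $\mathbf C$ be a limit point of $\E\bar\bT^\top\bar\bT$. Using uniform integrability of $\norm{\bar\bT}_F^2$ and letting $k\to\infty$, we obtain
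\[
\tr\mathbf C\le\tr(\bK-\bE^\infty)+\delta .
\]
The posterior mean has the smallest mean squared error matrix, namely $\bK-\E\bar\bT^\top\bar\bT$. Compare it with $\hat\bT^k$, set to zero when its norm exceeds a large constant. This gives $\mathbf C\succeq\bK-\bE^k$ for all $k$. So $\mathbf C-(\bK-\bE^\infty)$ is positive semidefinite with trace at most $\delta$. By \eqref{eq:tomean},
\[
\lim\E\,\Theta_B^\top P\Theta_B\preceq\bK_{BB}-\bE^\infty_{BB}+(m^2+1)\delta I .
\]
Finally, the recursion of Step 3 is monotone and $\bW^\infty\preceq I$. Hence $\bK_{BB}-\bE_{BB}^\infty$ is bounded by the value obtained after $j$ steps of that recursion started from $I$. That value tends to $Q_B(\bW^{(j)})$ as $\tau\to0$. Since $\tau<\tau_0$, letting $\delta$ and $\tau_0$ tend to zero completes the proof.
\end{proof}

\subsection*{Appendix S3: Proof of Lemma \ref{lem:memory}}

We follow the Fisher information of the memory, in the spirit of \citet{Gill1995} and \citet{Barnes2020}. Two standard inequalities are used. First, if $\gamma$ is a standard Gaussian law, then any law $\mu$ has a coupling with $\gamma$ whose mean squared Euclidean distance is at most $2\,\mathrm{KL}(\mu\Vert\gamma)$ \citep{Talagrand1996}. Second, $\int f\,d\mu\le\mathrm{KL}(\mu\Vert\mu')+\log\int e^f d\mu'$ for any laws $\mu,\mu'$ and any $f\ge0$. We write $\mathcal I$ for mutual information. Constants $C$, including those in $O(\cdot)$ terms involving $\eps$, depend only on $m$ and $\max_t\norm{K(t,t)}$.

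\begin{proof}
\textit{Step 1: the score of the memory.} Let the estimator have $\ell=o(p^2)$ bits. Let $M_b$ be its state after window $b$, and put $\cM_b=(M_1,\dots,M_b)$. Given $\bT$, the probability of $\cM_b$ is $\prod_{c\le b}\mathbb P_{\Theta_c}(M_c\mid M_{c-1})$. Each factor is smooth in $\Theta_c$, and is either positive everywhere or identically zero. Differentiating the density of $(X_b,Z_b)$ under the integral gives
\[
\Delta_b:=p^{-1}\nabla_{\Theta_b}\log\mathbb P_{\Theta_b}(M_b\mid M_{b-1})=p^{-1}\E[G_bZ_b\mid\bT,\cM_b].
\]
Given $\bT$, these are martingale differences. Define $W_b=\E\Delta_b^\top\Delta_b/\eps$ and
\[
\bH^b=\Xi(\bK^0)^{-1}-[\Delta_1,\dots,\Delta_b,0,\dots,0],\qquad \bE^b=\bE(\operatorname{Diag}(W_1,\dots,W_b,0,\dots,0)).
\]
Then $-p\bH^b$ is the gradient in $\bT$ of the joint log density of $(\bT,\cM_b)$. Moreover,
\[
\E(\bH^b)^\top\bH^b=(\bE^b)^{-1},\qquad \E(\bH^b)^\top\bT=I .
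\]
Also $(\bH^b)^\top\bT\to I$ in $L^2$, because $\E\norm{\Delta_c^\top\bT}_F^2\le p^{-2}\E\norm{Z_c^\top G_c^\top\bT}_F^2\to0$. So the matrix $\tilde\bT^b=\bT-\bH^b\bE^b$, a function of $(\bT,\cM_b)$, satisfies
\begin{equation}\label{eq:pseudo}
\E(\tilde\bT^b)^\top\tilde\bT^b=\bK-\bE^b,\qquad \bT^\top\tilde\bT^b-(\bK-\bE^b)\to0\ \text{ in }L^2 .
\end{equation}

We will show that
\begin{equation}\label{eq:key}
W_b\preceq\phi(Q)+(C\sqrt\eps+o(1))I,\qquad Q=\bK_{bb}-\bE^{b-1}_{bb}.
\end{equation}
Fix $b$, drop it from $X_b,G_b,Z_b,\Theta_b$, and let $\tilde\Theta$ be block $b$ of $\tilde\bT^{b-1}$. Choose $\kappa_p\to\infty$ with $\kappa_p(\ell+p)=o(p^2)$. Let $\Pi$ be the spectral projection of $\E[ZZ^\top\mid X,\cM_{b-1}]$ on $(\kappa_p,\infty)$. Then $\E\tr\Pi\le mL/\kappa_p=o(p)$. Fix a unit vector $v\in\Real^m$, possibly depending on $p$, and split the scores $z=Zv$ into
\[
z'=\Pi z,\qquad z''=(I-\Pi)z .
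\]
Standard bounds for Gaussian matrices show that $\norm{G^\top G/p-I}$ and $\norm{X^\top G/p-I}$ are at most $C\sqrt\eps$ in $L^4$ for large $p$.

\medskip\noindent\textit{Step 2: the estimable part of the scores.} With $(X,\bT,\cM_{b-1})$ held fixed, the gradient in $Z$ of the joint log density is $G^\top\Theta-Z$. Integration by parts gives $\E\,z'^\top(G^\top\Theta-Z)=-(\E\tr\Pi)v^\top=o(p)$. Since $X^\top\Theta=G^\top\Theta+Z\Theta^\top\Theta$,
\[
\E\,z'^\top X^\top\Theta=\E\,z'^\top Z(I+\bK_{bb})+o(p).
\]
With $(X,Z,\cM_{b-1})$ held fixed, the gradient in $\bT$ is $-p\bH^{b-1}$ plus $GZ$ in block $b$. It has conditional mean zero, and $Xz'$ is a function of the conditioning variables. Hence
\[
\E\,z'^\top X^\top(\Theta-\tilde\Theta)=p^{-1}\E\,z'^\top X^\top GZ\,\bE^{b-1}_{bb}=\E\,z'^\top Z\,\bE^{b-1}_{bb}+O(\sqrt\eps L),
\]
where we used $\bE^{b-1}_{bb}\preceq\bK_{bb}$. Subtract the two identities and multiply on the right by $(I+Q)^{-1}v$. With $\tilde z=X^\top\tilde\Theta(I+Q)^{-1}v$, this gives
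\[
\E\norm{z'}^2=\E\,z'^\top\tilde z+O(\sqrt\eps L)+o(p).
\]
The pair $(\Theta,\tilde\Theta)$ is independent of $(G,Z)$, so \eqref{eq:pseudo} implies
\[
\E\norm{\tilde z}^2/L=v^\top(I+Q)^{-1}(Q+Q^2)(I+Q)^{-1}v+o(1)=v^\top\phi(Q)v+o(1).
\]
Using $2z'^\top\tilde z\le\norm{z'}^2+\norm{\tilde z}^2$, and then the bound on $G^\top G/p-I$, we conclude that
\begin{equation}\label{eq:estimable}
\E\norm{Gz'}^2\le pL\{v^\top\phi(Q)v+C\sqrt\eps+o(1)\}.
\end{equation}

\medskip\noindent\textit{Step 3: the remaining part of the scores.} Let $\gamma$ be the standard Gaussian law on $\Real^{p\times L}$. By convexity of relative entropy,
\[
\E\,\mathrm{KL}\big(\operatorname{law}(X\mid\bT,\cM_{b-1})\,\Vert\,\gamma\big)\le\tfrac12\E\norm{\Theta Z^\top}_F^2\le CL .
\]
The state $M_b$ has entropy at most $\ell$. The chain rule therefore gives
\[
\mathcal I(X;\bT\mid\cM_{b-1})\le CL,\qquad \E\,\mathrm{KL}\big(\operatorname{law}(X\mid\cM_b)\,\Vert\,\gamma\big)\le CL+\ell .
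\]
Apply Talagrand's inequality for each of the finitely many values of $\cM_b$. We obtain a standard Gaussian matrix $G^\circ$, independent of $\cM_b$, with
\[
\E\norm{X-G^\circ}_F^2\le2(CL+\ell).
\]
Generate it from $(X,\cM_b)$ and external randomness. Since $M_b$ is a function of $(X,\cM_{b-1})$, the matrix $G^\circ$ is conditionally independent of $(\bT,Z)$ given $(X,\cM_{b-1})$. Now decompose
\[
Gz''=(X-G^\circ)z''-\Theta Z^\top z''+G^\circ z'' .
\]
By construction, $\E[z''z''^\top\mid X,\cM_{b-1}]\preceq\kappa_pI$. So the first term has mean square at most $2\kappa_p(CL+\ell)=o(p^2)$. This is the only use of the memory bound. The second term has mean square at most $CL^2$.

For the third term, let $e$ be a unit vector along $\E[G^\circ z''\mid\bT,\cM_b]$, chosen as a function of $(\bT,\cM_b)$. The event $\norm z^2>2L$ has exponentially small probability, so
\[
\E\big\Vert\E[G^\circ z''\mid\bT,\cM_b]\big\Vert^2\le\E\big[\norm{(G^\circ)^\top e}^2\norm z^2\big]\le2L\,\E\norm{(G^\circ)^\top e}^2+o(1).
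\]
Independence, data processing and the chain rule give
\[
\mathcal I(G^\circ;\bT,\cM_b)=\mathcal I(G^\circ;\bT\mid\cM_b)\le\mathcal I(X;\bT\mid\cM_b)\le\mathcal I(X;\bT\mid\cM_{b-1})\le CL .
\]
Under the product of the laws of $G^\circ$ and $(\bT,\cM_b)$, the variable $\norm{(G^\circ)^\top e}^2$ is $\chi^2_L$. The entropy inequality yields $\tfrac14\E\norm{(G^\circ)^\top e}^2\le CL+\tfrac L2\log2$. Altogether,
\begin{equation}\label{eq:rest}
\E\big\Vert\E[Gz''\mid\bT,\cM_b]\big\Vert^2\le CL^2+o(p^2).
\end{equation}
By definition, $\eps p^2\,v^\top W_bv=\E\norm{\E[Gz\mid\bT,\cM_b]}^2$. From \eqref{eq:estimable}, \eqref{eq:rest} and the triangle inequality,
\[
(v^\top W_bv)^{1/2}\le\{v^\top\phi(Q)v+C\sqrt\eps\}^{1/2}+C\sqrt\eps+o(1).
\]
Squaring proves \eqref{eq:key}. Take $C_0$ larger than the constant there. Monotonicity and induction on $b$ then give $W_b\preceq\bar W_b$ for all $b$, once $p$ is large.

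\medskip\noindent\textit{Step 4: the output.} The projection $P$ is a function of $\cM_B$ and has trace $m$. Integration by parts in $\bT$ therefore gives $\norm{\E(P\Theta_Bv)^\top\bH^B}=m/p$. Consequently
\[
\E\norm{P\Theta_Bv}^2=\E(P\Theta_Bv)^\top\tilde\Theta_B^Bv+o(1)\le\tfrac12\E\norm{P\Theta_Bv}^2+\tfrac12\E\norm{\tilde\Theta^B_Bv}^2+o(1).
\]
By \eqref{eq:pseudo}, $\E\norm{P\Theta_Bv}^2\le v^\top(\bK_{BB}-\bE^B_{BB})v+o(1)\le v^\top Q_B(\bar\bW)v+o(1)$, uniformly over unit vectors $v$.
\end{proof}

\end{document}
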